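\documentclass[10pt]{article}
\usepackage[margin=2.54cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem*{fact}{Fact}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\C}{\mathbb C}
\newcommand{\ev}[1]{\langle #1\rangle}

\title{\large\bf Optimal singlet monogamy for overlapping coalitions\\
with shares of unbounded dimension is uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the tight monogamy relation for entanglement recovery by two parties [Renes, arXiv:1707.01114] has no computable extension to overlapping coalitions of parties. A system of fixed dimension $d\ge2$ is entangled with $n$ sites of arbitrary finite dimension, and a random subset of the sites tries to recover a maximally entangled state. We prove that there is a constant $\varepsilon_d>0$ such that no algorithm, given $n$ and the distribution of the subset, approximates the optimal average fidelity to within $\varepsilon_d$. In particular, the best fidelity for protecting one qubit against correlated erasures, with shares of unrestricted size, is uncomputable. Moreover, no computable bound limits the share size needed for near-optimal fidelity, and every algorithmically generated family of monogamy relations is incomplete. The proof is a reduction from the constant-answer form of $\mathsf{MIP}^*=\mathsf{RE}$.
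\end{abstract}

\section{Introduction}

The better one party can recover entanglement with a system $A$, the worse another can. Measured by the fidelity with a maximally entangled state, this tradeoff is called singlet monogamy~\cite{KKR}, and it is a basic quantitative form of the no-cloning theorem. Renes~\cite{Renes} characterized it for two parties with arbitrary systems and recovery maps: the boundary is an ellipse. For any number of separate parties it reduces to asymmetric $1\to n$ cloning, which is also solved~\cite{Kay,NPR}.

In error correction and secret sharing, however, recovery is performed by coalitions of parties, and coalitions overlap. Perfect recovery is still easy to characterize. Gottesman showed that it is possible for a family of coalitions precisely when no two are disjoint~\cite{Gottesman}. For imperfect recovery, Ahmed and Smith~\cite{AS} and Alhejji et al.~\cite{ALBSK} recently obtained limits using the Lov\'asz number and its variants. It is natural to hope that a refinement of such semidefinite bounds gives the complete tradeoff, at least when $A$ is a qubit.

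Here we show that no computable bound does so. For every fixed dimension of $A$, approximating the optimal average fidelity to a certain fixed accuracy is as hard as the halting problem. The number of parties is part of the input, and their dimensions are finite but unrestricted. It follows that near-optimal erasure codes for one qubit can need uncomputably large shares. It also follows that some monogamy relation holds for all finite-dimensional systems, yet fails in infinite dimensions if the recovered systems of disjoint coalitions are only required to commute.

The source of hardness is the theorem $\mathsf{MIP}^*=\mathsf{RE}$ on nonlocal games~\cite{JNVWY,Dong}. The difficulty in applying it is that a game rewards correlations between the players, while our objective contains no such term. Each coalition is compared only with $A$, always by the same test and with nonnegative weight. Our main step shows that lower bounds on these fidelities can nevertheless fix the correlation between two recovered systems. Near the ends of Renes's ellipse, monogamy constrains the angles between certain unit vectors, and we assemble these constraints into a rigid framework.

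\section{Setup}

\subsection{Entanglement recovery by coalitions}

Fix $d\ge2$, let $A\simeq A'\simeq\C^d$, and let $\Phi$ be the projector onto $|\Phi\rangle=d^{-1/2}\sum_k|k\rangle_A|k\rangle_{A'}$. The optimal recovery fidelity of a state $\rho_{AB}$ is
\[
R(A|B)_\rho=\max_{\mathcal E}\tr[\Phi\,\mathcal E_{A'|B}(\rho_{AB})],
\]
where $\mathcal E$ ranges over channels from $B$ to $A'$. Given sites $B_1,\dots,B_n$, a \emph{coalition} is a nonempty set $S\subseteq[n]$. It holds $B_S=\bigotimes_{s\in S}B_s$. For a probability distribution $w$ on coalitions, put
\begin{equation}
\omega_d(w)=\sup_\rho\sum_S w(S)\,R(A|B_S)_\rho ,
\end{equation}
where the supremum is over all finite-dimensional sites and all states on $AB_1\cdots B_n$. This is the best constant in the linear monogamy relation with coefficients $w$.

Applying a random Weyl operator to $A$ and giving its label to every site makes $A$ maximally mixed without lowering any fidelity. We may therefore take $\rho$ to be the Choi state of an encoding channel. So $\omega_d(w)$ is also the optimal entanglement fidelity for sending one qudit through an erasure channel in which the set of surviving sites has distribution $w$.

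\subsection{Commuting qudits}

A \emph{qudit} on a Hilbert space $\cH$ is a unital $*$-homomorphism $\pi$ from the matrix algebra $M_d$ to the operators on $\cH$. A \emph{model} of a graph $G$ consists of a finite-dimensional $\cH$, a unit vector $\psi\in A\otimes\cH$, and a qudit $\pi_i$ on $\cH$ for each vertex, such that adjacent qudits commute. Its \emph{fidelities} are
\[
r_i=\ev{P_i},\qquad P_i=(\mathrm{id}\otimes\pi_i)(\Phi),
\]
where $\ev{\cdot}$ is the expectation in $\psi$. Mixed states give models by purification, and models can be mixed by taking direct sums. Hence the closure $\cM(G)$ of the set of fidelity vectors is compact and convex. The qudits of a clique are distinct tensor factors of $\cH$, so they have a joint state.

Let $D=d^2-1$, and choose traceless Hermitian matrices $\tau_1,\dots,\tau_D$ with $\tr[\tau_g\tau_h]=d\delta_{gh}$. Then $\sum_g\tau_g^2=D\cdot 1$, and $\Phi$ and the swap $F$ are given by
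\begin{equation}\label{eq:basis}
\Phi=\frac1{d^2}\Big(1+\sum_g\tau_g^T\otimes\tau_g\Big),\qquad
F=\frac1d\Big(1+\sum_g\tau_g\otimes\tau_g\Big).
\end{equation}
Write $\tau^i_g=\pi_i(\tau_g)$. The \emph{correlation} of an edge $ii'$ is
\[
\alpha_{ii'}=\frac1D\sum_g\ev{\tau_g^i\tau_g^{i'}}=\frac{d\ev{F_{ii'}}-1}{D}\le\frac1{d+1}.
\]
For a separable pair it lies in the interval $J=[-\frac1D,\frac1{d+1}]$.

When $r_i>0$, write $P_i\psi/\sqrt{r_i}=\sqrt{r_i}\,\psi+\sqrt{1-r_i}\,y_i$ with a unit vector $y_i\perp\psi$. On an edge we have $\|P_iP_{i'}\|=1/d$, and so
\begin{equation}\label{eq:edge}
\sqrt{r_ir_{i'}}+\sqrt{(1-r_i)(1-r_{i'})}\;\mathrm{Re}\ev{y_i|y_{i'}}\le\frac1d .
\end{equation}
Replacing the inner product by $-1$ gives the ellipse of~\cite{Renes}. We will instead use \eqref{eq:edge} to bound the inner product.

\subsection{Nonlocal games}

In a nonlocal game, two players receive questions $(x,y)$ drawn from a distribution $\nu$ on a finite set. They return answers $(a,b)$, which are accepted or rejected. The \emph{value} is the supremum of the winning probability over finite-dimensional entangled strategies. In finite dimensions it makes no difference whether the players act on separate tensor factors or just use commuting measurements~\cite{SW}. We use the following strengthening of~\cite{JNVWY}, due to Dong, Fu, Natarajan, Qin, Xu and Yao~\cite{Dong}.

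\begin{fact}
There are constants $m$ and $\varepsilon_0>0$, and a computable map from Turing machines to games with rational $\nu$ and answers in $[m]$, such that the value is $1$ if the machine halts and at most $1-3\varepsilon_0$ otherwise.
\end{fact}

\section{Uncomputability}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every $d\ge2$ there is an $\varepsilon_d>0$ with the following property. The halting problem can be decided using any oracle that, given $n$ and a rational distribution $w$ on the nonempty subsets of $[n]$, returns a rational number within $\varepsilon_d$ of $\omega_d(w)$. In particular, no algorithm performs this approximation.
\end{theorem}

The proof has three ingredients. First, coalitions can approximate any model of their disjointness graph. Second, fidelities can fix the correlation of an edge. Third, edge correlations can fix the statistics of a nonlocal game.

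\subsection{From commuting qudits to coalitions}

The \emph{disjointness graph} of coalitions $S_1,\dots,S_N$ joins $i$ and $j$ when $S_i\cap S_j=\emptyset$. Every graph arises in this way from distinct coalitions: take one site for each vertex and one for each nonadjacent pair, and let $S_i$ consist of the sites involving $i$. The next statement turns commutation into locality. It is analogous to Zielonka's theorem on distributing a finite automaton with commuting actions~\cite{Zielonka}.

\begin{prop}\label{prop:local}
If $G$ is the disjointness graph of $S_1,\dots,S_N$ and all $w_i\ge0$, then
\[
\sup_\rho\sum_iw_iR(A|B_{S_i})_\rho=\max_{r\in\cM(G)}w\cdot r .
\]
\end{prop}

\begin{proof}
Given $\rho$, dilate the $i$th recovery map to a unitary $U_i$ on $B_{S_i}$ and a private ancilla containing the output $A_i'$. The qudits $X\mapsto U_i^\dagger X_{A_i'}U_i$ form a model with the same fidelities.

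Conversely, take a model. We encrypt $\cH$ with a random unitary and distribute the key so that $S_i$ can apply $\pi_i(u)$, for any $u\in U(d)$, by changing its part of the key.

\emph{The key.} Let $\cU$ be the unitary group of $\cH$. For $I\subseteq[N]$, let $q_I$ be Haar distributed in the closed subgroup generated by the groups $\pi_i(U(d))$ with $i\in I$. In particular $q_\emptyset=1$. Take $0=\delta_0<\delta_1<\dots<\delta_N$, to be chosen below. For every triple $(s,i,I)$ with $s\in S_i$ and $i\in I$, put
\begin{equation}\label{eq:key}
x_{s,i,I}=z_{s,i,I}\;q_I\,q_{I\setminus i}^{-1},
\end{equation}
where $z_{s,i,I}$ is uniform in $\{z\in\cU:\|z-1\|\le\delta_{|I|}\}$. All the $q$'s and $z$'s are independent. The tuple $x$ has a density $\mu$ with respect to the product Haar measure. Site $s$ receives a register $L^2(\cU)$ for each triple with first entry $s$. Fix any sites $s_i\in S_i$, and let
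\[
h(x)=x_{s_N,N,[N]}\,x_{s_{N-1},N-1,[N-1]}\cdots x_{s_1,1,[1]} .
\]
Without the $z$'s this product telescopes, so $\|h(x)-q_{[N]}\|\le N\delta_N$. The encoding is the isometry $(E\xi)(x)=\sqrt{\mu(x)}\,h(x)\xi$. It maps $\cH$ to the sites together with a copy of $\cH$, which is discarded.

\emph{Changing the key.} Fix $i$. For $I\ni i$, list the $j\in I\setminus i$ for which $S_j$ meets $S_i$ as $j_1,\dots,j_k$, and choose sites $t_l\in S_i\cap S_{j_l}$. With $I_0=I\setminus i$ and $I_l=I_{l-1}\setminus j_l$, define
\[
v_I=x_{t_1,j_1,I_0}\cdots x_{t_k,j_k,I_{k-1}} .
\]
This is within $N\delta_{|I|-1}$ of $q_{I\setminus i}q_{I_k}^{-1}$. Every vertex of $I_k$ is adjacent to $i$, so $q_{I_k}$ commutes with $\pi_i(u)$. Therefore
\begin{equation}\label{eq:conj}
\big\|v_I\pi_i(u)v_I^{-1}-q_{I\setminus i}\pi_i(u)q_{I\setminus i}^{-1}\big\|\le2N\delta_{|I|-1}.
\end{equation}
Let $T_u$ multiply each $x_{s,i,I}$ on the right by $v_I\pi_i(u)v_I^{-1}$, and leave the coordinates with middle index other than $i$ unchanged. The $v_I$ depend only on unchanged coordinates, so $T_u$ preserves Haar measure and $T_{u'}T_u=T_{uu'}$. Thus $W_i(u)f=f\circ T_u$ is a unitary representation of $U(d)$. It acts only on $B_{S_i}$.

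Put $q'_I=q_I\pi_i(u)$ for $I\ni i$, and $q'_I=q_I$ otherwise. Then $q'$ has the same law as $q$, and $q'_I(q'_{I\setminus j})^{-1}=q_Iq_{I\setminus j}^{-1}$ for $j\ne i$. By \eqref{eq:conj}, $T_ux$ has the form \eqref{eq:key} with $q$ replaced by $q'$ and each $z_{s,i,I}$ replaced by $z_{s,i,I}c_I$, where $\|c_I-1\|\le2N\delta_{|I|-1}$. In particular,
\[
\|h(T_ux)-h(x)\pi_i(u)\|\le4N\delta_N\quad\text{almost surely}.
\]
The $c_I$ depend only on $q$ and on the $z$'s with middle index other than $i$. Conditioned on these, the remaining $z$'s are independent and each undergoes a fixed translation. Translation is continuous in $L^1(\cU)$. Given $\eta>0$, we can thus choose $\delta_N\le\eta/(4N)$, and then $\delta_{N-1},\dots,\delta_1$ in turn, so that $\|\mu\circ T_u-\mu\|_1\le\eta^2$ for all $i$ and $u$. Since $\|\sqrt f-\sqrt{f'}\|_2^2\le\|f-f'\|_1$ for densities, we obtain
\begin{equation}\label{eq:inter}
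\|W_i(u)E-E\pi_i(u)\|\le2\eta .
\end{equation}

\emph{Recovery.} By Schur orthogonality, $\Theta_i(X)=d\int\tr[Xu^\dagger]\,W_i(u)\,du$ is a $*$-homomorphism on $M_d$, possibly not unital. The same integral with $\pi_i(u)$ in place of $W_i(u)$ equals $\pi_i(X)$. The map $X\mapsto\Theta_i(X)+\frac1d\tr[X](1-\Theta_i(1))$ is the adjoint of a channel from $B_{S_i}$ to $A'$. By \eqref{eq:inter}, its fidelity on $(1\otimes E)\psi$ is at least $r_i-O(\eta)$, with a constant depending only on $d$. Finally, projecting each site onto a large finite-dimensional subspace and normalizing changes the state arbitrarily little.
\end{proof}

\subsection{Fixing a correlation by fidelities}

For $\alpha\in J$ and small $\lambda>0$, define a state of $A$ and two qudits by
\begin{equation}\label{eq:rho}
\rho_{\alpha,\lambda}=\big(1-(d+1)\lambda\big)\,\frac{1_A}d\otimes\frac{1+\alpha\sum_g\tau_g\otimes\tau_g}{d^2}+(d+1)\lambda\int\varphi^T\otimes\varphi\otimes\varphi\;d\varphi ,
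\end{equation}
where $\varphi$ is a uniformly random pure state. Here $A$ is maximally mixed, and each of the two qudits satisfies $\ev{1\otimes\tau_g}=0$ and $\ev{\tau_h^T\otimes\tau_g}=\lambda\delta_{gh}$. Implied constants in this subsection depend only on $d$.

\begin{prop}\label{prop:gadget}
There are a graph $\Gamma$ with a distinguished \emph{terminal edge}, and target fidelities $r^*_i(c,\lambda)$ computable from $c\in J$ and $\lambda$, with the following properties.
\begin{enumerate}
\item[(i)] For all sufficiently small $\lambda$ and all $\alpha,c\in J$ with $|\alpha-c|\le\lambda$, some model of $\Gamma$ has $r_i\ge r_i^*(c,\lambda)$ for all $i$, and has state $\rho_{\alpha,\lambda}$ on $A$ and the terminal edge.
\item[(ii)] For every $\delta>0$, the following holds for all sufficiently small $\lambda$ and all $c\in J$. In any model of $\Gamma$ with $r_i\ge r_i^*(c,\lambda)-\lambda^3$ for all $i$, the correlation of the terminal edge is within $\delta$ of $c$.
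\end{enumerate}
\end{prop}

The graph imitates a tensegrity framework~\cite{Connelly}, in which cables bound distances from above and struts bound them from below. There are six \emph{joints} $0,\dots,5$ and ten \emph{members}:
\[
\text{struts } 02,\ 13,\ 24,\ 05;\qquad\text{cables } 01,\ 12,\ 23,\ 34,\ 15,\ 45 .
\]
Each member $jk$ contributes three vertices of its own to $\Gamma$: an \emph{end} at $j$, an end at $k$, and an \emph{apex} adjacent to both ends. The two ends are adjacent for a strut and nonadjacent for a cable. Each joint contributes one further vertex, its \emph{hub}, which is adjacent to all ends at that joint. This gives 36 vertices. The terminal edge joins the ends of the strut $05$.

Let $\theta=\frac12\arccos\frac1{d+1}$. Place the joints on a circle at angles $\phi_j=j\theta$ for $j\le4$, and $\phi_5=\arccos c$. We have $35^\circ<\theta<45^\circ$ and $2\theta\le\phi_5<110^\circ$. Hence $\phi_5<4\theta<180^\circ$, and every cable spans less than a right angle. Put
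\[
Q_{jk}=(1-\sqrt\lambda)\cos(\phi_j-\phi_k)+\sqrt\lambda\,\delta_{jk},
\]
so that $0\le Q_{jk}\le1$ on cables. The targets are
\begin{equation}\label{eq:targets}
r_i^*(c,\lambda)=\begin{cases}
(1+D\lambda)/d^2&\text{for an end},\\
1-(d+1)\lambda&\text{for the apex of a strut},\\
1-D\lambda^2/(2+2Q_{jk})&\text{for the apex of the cable }jk,\\
1-D\lambda^2/4&\text{for a hub}.
\end{cases}
\end{equation}

\begin{proof}[Proof of (ii)]
Suppose the claim fails along a sequence of models with $\lambda\to0$. Passing to a subsequence, we may assume that $c$ and the real Gram matrix $\mathrm{Re}\ev{y_i|y_{i'}}$ converge. We represent the limit by real unit vectors.

Let $i$ be an end, and let $i'$ be an adjacent hub or cable apex. Write the target of $i'$ as $1-D\lambda^2/(4\kappa^2)$, where $1/\sqrt2\le\kappa\le1$. The assumed lower bounds on the fidelities give
\[
\sqrt{r_ir_{i'}}\ge\frac1d+\frac{D\lambda}{2d}-O(\lambda^2),\qquad
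\sqrt{(1-r_i)(1-r_{i'})}\le\frac{D\lambda}{2d\kappa}+O(\lambda^2).
\]
By \eqref{eq:edge}, $\mathrm{Re}\ev{y_i|y_{i'}}\le-\kappa+O(\lambda)$. For a hub $\kappa=1$, so all ends at a joint $j$ have the same limiting vector, which we call $u_j$. For a cable $jk$, the number $\kappa$ tends to $\cos\frac12(\phi_j-\phi_k)$. Both $u_j$ and $u_k$ are then within angle $\frac12|\phi_j-\phi_k|$ of the negative of the apex vector, and so
\begin{equation}\label{eq:cable}
\angle(u_j,u_k)\le|\phi_j-\phi_k|\quad\text{on cables}.
\end{equation}

Now let $i,i'$ be the ends of a strut. The fidelity of its apex tends to one. So, up to an error $o(1)$ in trace norm, $A$ is maximally mixed and independent of the pair of ends. By \eqref{eq:basis}, $r_i$ and $r_{i'}$ tend to $d^{-2}$, and $\ev{P_iP_{i'}}=d^{-4}(1+D\alpha_{ii'})+o(1)$. Therefore
\begin{equation}\label{eq:strut}
\ev{y_i|y_{i'}}=\frac{\ev{P_iP_{i'}}-r_ir_{i'}}{\sqrt{r_i(1-r_i)r_{i'}(1-r_{i'})}}=\alpha_{ii'}+o(1).
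\end{equation}
Since $\alpha_{ii'}\le\cos2\theta$, we get $\angle(u_j,u_k)\ge2\theta$ on struts.

For $j=0,1,2$, the angle between $u_j$ and $u_{j+2}$ is at least $2\theta$, while both are within $\theta$ of $u_{j+1}$. Equality thus holds in the triangle inequality, and $u_j+u_{j+2}=2\cos\theta\,u_{j+1}$. It follows that $u_0,\dots,u_4$ are equally spaced on a great circle, with $\angle(u_0,u_4)=4\theta$. Applying \eqref{eq:cable} to the cables $45$ and $15$ gives
\[
4\theta-(4\theta-\phi_5)\le\angle(u_0,u_5)\le\theta+(\phi_5-\theta).
\]
By \eqref{eq:strut}, the terminal correlation has the same limit as $c$, a contradiction.
\end{proof}

\begin{proof}[Proof of (i)]
Let $Q'$ equal $Q$ except that $Q'_{05}=Q'_{50}=\alpha$. The least eigenvalue of $Q$ is at least $\sqrt\lambda$, and $|\alpha-Q_{05}|\le\lambda+\sqrt\lambda/3$. So the least eigenvalue of $Q'$ is at least $\sqrt\lambda/2$ for small $\lambda$.

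We specify states as $\psi=(1\otimes V)|\Phi\rangle$ with an isometry $V:\C^d\to\cH$, so that $\ev{X^T\otimes Y}=\frac1d\tr[XV^\dagger YV]$. We first build a separate model for each member $jk$, in which the apex meets its target and the ends satisfy
\begin{equation}\label{eq:moments}
V^\dagger\tau^j_gV=V^\dagger\tau^k_gV=\lambda\tau_g,\qquad
V^\dagger\tau_g^j\tau_h^kV=Q'_{jk}\delta_{gh}\,1+O(\lambda).
\end{equation}
The first condition gives the ends exactly their target fidelity.

\emph{Struts.} Here $Q'_{jk}\in J$, and we use the state $\rho_{Q'_{jk},\lambda}$. Let the apex be maximally entangled with $A$ in the first term of \eqref{eq:rho}, and an independent qudit in the second. The apex target and \eqref{eq:moments} follow.

\emph{Cables.} Write $Q'_{jk}=\cos2\gamma$ with $0\le\gamma\le45^\circ$. Let $\cK=M_d\otimes\C^{D+1}$, where $M_d$ has inner product $\frac1d\tr[X^\dagger Y]$. Choose orthonormal vectors $\chi,e_1,\dots,e_D,e_1',\dots,e_D'$ in $\cK$. For each sign, choose a unitary on $\cK$ that maps
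\[
1\otimes|0\rangle\mapsto\chi,\qquad
\tau_g\otimes|0\rangle\mapsto\cos\gamma\,e_g\pm\sin\gamma\,e_g',\qquad
1\otimes|g\rangle\mapsto\sin\gamma\,e_g\mp\cos\gamma\,e_g' .
\]
Conjugating left multiplication on $M_d$ by this unitary gives a qudit $\pi^\pm$ with
\[
\tau_g^\pm\chi=\cos\gamma\,e_g\pm\sin\gamma\,e'_g,\qquad
\ev{e_h|\tau_g^\pm|e_l}=\tfrac1d\cos^2\!\gamma\,\tr[\tau_h\tau_g\tau_l].
\]
On $\C^d\otimes\cK$, let the apex be the first factor and the ends be $\pi^\pm$, and set
\[
V\xi=\sqrt{1-D\beta^2}\;\xi\otimes\chi+\beta\sum_g\tau_g\xi\otimes e_g .
\]
The apex has fidelity $1-D\beta^2$. Since
\[
\sum_{h,l}\tfrac1d\tr[\tau_h\tau_g\tau_l]\,\tau_h\tau_l=\sum_h\tau_h(\tau_h\tau_g-\delta_{gh})=(D-1)\tau_g,
\]
we find, with $t=\beta\cos\gamma$,
\[
V^\dagger\tau_g^\pm V=\Big(2t\sqrt{1-D\beta^2}+(D-1)t^2\Big)\tau_g .
\]
The coefficient vanishes at $t=0$. At $t=\lambda/2$ it is at least $\lambda-D\lambda^3/2+(D-1)\lambda^2/4$, which exceeds $\lambda$ for small $\lambda$. We can therefore choose $t\in[0,\lambda/2]$ making it exactly $\lambda$. Then $\beta^2\le\lambda^2/(4\cos^2\gamma)$, so the apex meets its target. The second condition in \eqref{eq:moments} follows from $\beta=O(\lambda)$ and $\ev{\tau_g^+\chi|\tau_h^-\chi}=\delta_{gh}\cos2\gamma$.

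\emph{Joining the members.} Form a Hermitian matrix $M$ of $d\times d$ blocks, indexed by a symbol $*$ and the pairs $(j,g)$ with $j$ a joint. Put
\[
M_{*,*}=1,\qquad M_{*,(j,g)}=\lambda\tau_g,\qquad
M_{(j,g),(j,h)}=(1-\lambda)\delta_{gh}1+\lambda\tau_g\tau_h .
\]
For $j\ne k$, let $M_{(j,g),(k,h)}$ be $V^\dagger\tau_g^j\tau_h^kV$ in the model of the member $jk$ if there is such a member, and $Q'_{jk}\delta_{gh}1$ otherwise. By \eqref{eq:moments}, the Gram matrix of the operators $V,\tau_g^jV,\tau_g^kV$ of each member is the corresponding principal submatrix of $M$. Moreover,
\[
M=\big(1\oplus(Q'\otimes1_D)\big)\otimes1_d+O(\lambda),
\]
which is positive definite for small $\lambda$. So $M$ is the Gram matrix of some operators $V_*,Y_{j,g}:\C^d\to\cH$. We take $\dim\cH$ to be a common multiple of the dimensions of the member models.

For each member, the assignment $V\xi\mapsto V_*\xi$, $\tau_g^jV\xi\mapsto Y_{j,g}\xi$ at its two joints preserves inner products. It extends to an isometric embedding of the member's space into $\cH$. Transport the three qudits to the image, and fill the orthogonal complement with further copies of the same representation. All members now share the state $(1\otimes V_*)|\Phi\rangle$. Their fidelities, and the state on $A$ and the terminal edge, are unchanged.

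\emph{Hubs.} Every end $\pi$ at joint $j$ satisfies $\pi(\tau_g)V_*=Y_{j,g}$. Hence all these ends preserve, and agree on, the subspace $\cH_j$ spanned by the ranges of $V_*$ and the $Y_{j,g}$. Since $M$ is positive definite, $\dim\cH_j=d^3$.

Now take the cable construction with $\gamma=0$, and restrict its apex and the end $\pi^+$ to the invariant subspace $\C^d\otimes\mathrm{span}(\chi,e_1,\dots,e_D)$. This also has dimension $d^3$, and $V,\tau_g^+V$ have the same Gram matrix as $V_*,Y_{j,g}$. There is therefore a unitary onto $\cH_j$ that carries $V$ to $V_*$ and $\pi^+$ to the common action of the ends. It carries the apex to a qudit $\sigma_j$ on $\cH_j$, which commutes with that action and has fidelity at least $1-D\lambda^2/4$.

Finally, append to $\cH$ an ancilla $\C^d$ in a fixed pure state. Let the hub at $j$ send $X$ to $\sigma_j(X)\otimes1$ on $\cH_j\otimes\C^d$, and to $1\otimes X$ on $\cH_j^\perp\otimes\C^d$. It commutes with every end at $j$ and meets its target. The graph $\Gamma$ requires no other commutation relations.
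\end{proof}

\subsection{Fixing the answers of a game by correlations}

Correlations are invariant under a common rotation of the qudits, so we encode answers relative to a reference frame. Given a game with answers in $[m]$, regard the question sets of the two players as disjoint. We introduce the following \emph{labels}. Each label $u$ has an intended pure state, given by a Bloch vector $\vec n_u$ in a fixed two-dimensional subspace of $\C^d$.
\begin{itemize}
\item There are reference labels $f_1,\dots,f_4$. The vectors $\vec n_{f_1},\vec n_{f_2},\vec n_{f_3}$ are orthonormal, and $\vec n_{f_4}=-\vec n_{f_3}$.
\item For each question $x$ of either player and each $a\in[m]$, there is an answer label $(x,a)$ belonging to $x$. Its vector is $\vec n_{f_3}$ if the answer to $x$ is $a$, and $-\vec n_{f_3}$ otherwise.
\item There is a label $[u,v]$ with vector $(3\vec n_u+4\vec n_v)/5$ for each of the pairs $(f_1,f_2)$, $(f_1,f_3)$, $(f_2,f_3)$, and for each pair consisting of an answer label $u$ and $v\in\{f_1,f_2\}$. It belongs to the reference in the first case, and to the question of $u$ in the second.
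\end{itemize}
Let $G_0$ have $L$ vertices for each label. Distinct vertices are adjacent unless they belong to different questions of the same player. For a question pair $(x,y)$, the vertices belonging to the reference, to $x$ or to $y$ form a clique $C_{xy}$, whose size depends only on $m$ and $L$.

For a distribution $p$ on $[m]^2$, draw answers from $p$ and prepare the product of the intended states on $C_{xy}$. Let $\alpha_e(p)\in J$ be the resulting correlation of the edge $e$. It is an affine function of $p$ with rational coefficients.

We decode answers from an arbitrary state on $C_{xy}$ as follows. On each qudit, choose $g\in[D]$ uniformly and independently, measure $\tau_g$, and on outcome $o$ record the matrix $(1+Do\,\tau_g)/d$. This is an unbiased estimate of the state of the qudit. Let $\hat\rho_u$ be the average of the $L$ records with label $u$. The answer to $x$ is the smallest $a$ maximizing $\tr[\hat\rho_{(x,a)}\hat\rho_{f_3}]$, and likewise for $y$.

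\begin{prop}\label{prop:game}
Given $m$ and $\varepsilon_0>0$, there are $L$ and $\delta>0$ such that the following holds for every distribution $p$ on $[m]^2$. If a state on $C_{xy}$ has $|\alpha_e-\alpha_e(p)|\le\delta$ on all edges, then the law of the decoded answers is within total variation distance $\varepsilon_0$ of $p$.
\end{prop}

\begin{proof}
Otherwise there are counterexamples with $L\to\infty$ and $\delta\to0$. The records are uniformly bounded and the number of labels in the clique is fixed. So we may assume that $p$ converges, and that $(\hat\rho_u)_u$ converges in law to a random tuple $(\rho_u)_u$.

Measure the qudits one after another. Conditioned on the earlier outcomes, the mean of each record is a density matrix. Thus $\hat\rho_u$ differs from a random density matrix by an average of $L$ bounded martingale differences, whose mean square is $O(1/L)$. Hence each $\rho_u$ is almost surely a density matrix.

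For two distinct qudits, the trace of the product of their records has mean $\ev F=(1+D\alpha_e)/d$. Terms that use the same qudit twice contribute only $O(1/L)$ to $\mathbb E\tr[\hat\rho_u^2]$. Therefore $\mathbb E\tr[\rho_u\rho_v]$ equals its intended value under the limiting $p$ for all $u,v$, including $u=v$. In particular,
\[
\mathbb E\tr[\rho_u^2]=1,\qquad\mathbb E\tr[\rho_{f_3}\rho_{f_4}]=0,\qquad
\mathbb E\tr[\rho_u(\rho_{f_3}+\rho_{f_4})]=1 .
\]
Almost surely, then, all the $\rho_u$ are pure and lie in a common two-dimensional subspace. Their Bloch vectors $\vec m_u$ in that subspace satisfy $\vec m_u\cdot\vec m_v=2\tr[\rho_u\rho_v]-1$, so these inner products have their intended means.

Any linear relation obeyed by the intended vectors for all answers therefore holds almost surely for the $\vec m_u$, since its squared norm has mean zero. The relations $5\vec m_{[u,v]}=3\vec m_u+4\vec m_v$ between unit vectors force $\vec m_u\perp\vec m_v$. So $\vec m_{f_1},\vec m_{f_2},\vec m_{f_3}$ are orthonormal, and every answer vector is $\pm\vec m_{f_3}$. The relation $\sum_a(\vec m_{(x,a)}+\vec m_{f_3})=2\vec m_{f_3}$ shows that exactly one answer to $x$ has the plus sign, and the same holds for $y$. The pair $(a,b)$ is selected with probability
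\[
\tfrac14\,\mathbb E\big[(\vec m_{(x,a)}+\vec m_{f_3})\cdot(\vec m_{(y,b)}+\vec m_{f_3})\big]=p(a,b).
\]
The maximizers in the decoding rule are almost surely unique, so the rule is almost surely continuous at $(\rho_u)_u$. The laws of the decoded answers thus converge to $p$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $m$ and $\varepsilon_0$ from the Fact, and then $L$ and $\delta$ from Proposition~\ref{prop:game}. Fix a rational $\lambda$ small enough for both parts of Proposition~\ref{prop:gadget}. These constants depend only on $d$.

Given a Turing machine, construct its game and the graph $G_0$. Form $G$ by attaching a separate copy of $\Gamma$ to every edge of $G_0$, identifying that edge with the terminal edge. Let $Z_{xy}$ consist of the vertices of $C_{xy}$ and of the copies of $\Gamma$ on its edges. Its size $N_0$ is independent of the game. Define a probability distribution on the vertices of $G$, and a constant, by
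\[
\bar w_i=\frac1{N_0}\sum_{(x,y):\,i\in Z_{xy}}\nu(x,y),\qquad
\varepsilon_1=\frac{\varepsilon_0\lambda^3}{N_0}.
\]

For a no-signalling conditional distribution $p(a,b|x,y)$, the number $\alpha_e(p)$ does not depend on which clique containing $e$ is used to define it. The no-signalling $p$ that win with certainty form a rational polytope. We can compute a finite set $\mathcal P$ of its rational points such that, for each point $p'$ of the polytope, some $p\in\mathcal P$ has $|\alpha_e(p)-\alpha_e(p')|\le\lambda/2$ for all $e$. If the polytope is empty, so is $\mathcal P$.

For $p\in\mathcal P$, give the copy of $\Gamma$ on $e$ the targets $r^*(\alpha_e(p),\lambda)$. All ends have the same target, so this defines a vector $r^*(p)$ on $G$. Its deficit is
\begin{equation}\label{eq:deficit}
\Delta(p)=\min_{r\in\cM(G)}\sum_i\bar w_i\big(r_i^*(p)-r_i\big)_+
=\max_{0\le w\le\bar w}\Big(w\cdot r^*(p)-\max_{r\in\cM(G)}w\cdot r\Big),
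\end{equation}
where the second equality is the minimax theorem.

\emph{If the machine halts, then $\Delta(p)=0$ for some $p\in\mathcal P$.} The game has value one. By compactness, there are $p\in\mathcal P$ and a finite-dimensional projective strategy, with distribution $p'$, such that $|\alpha_e(p)-\alpha_e(p')|\le\lambda$ for all $e$. Add a register $\C^d$ in a fixed pure state for each vertex $i$ of $G_0$. Let $U_i$ be a unitary that prepares the intended state in this register. If $i$ belongs to a question, $U_i$ is controlled by the projective measurement for that question. The qudits $X\mapsto U_i^\dagger X_iU_i$ commute along the edges of $G_0$ and have correlations $\alpha_e(p')$.

Let $A$ be maximally mixed and independent, and rotate all the qudits by a common random unitary. By Carath\'eodory's theorem, a finitely supported distribution reproduces the Haar twirl on pairs. Then mix this model, with weights $1-(d+1)\lambda$ and $(d+1)\lambda$, with the state $\int\varphi^T\otimes\varphi\otimes\dots\otimes\varphi\,d\varphi$ on separate qudits. Now $A$ and each edge $e$ are in the state $\rho_{\alpha_e(p'),\lambda}$.

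Proposition~\ref{prop:gadget}(i) gives a model of $\Gamma$ that meets its targets and has this same state on $A$ and the terminal edge. The two models purify the same three-qudit state. After appending ancillas to equalize dimensions, their state vectors are therefore related by a unitary on the purifying system. This unitary transports the model of $\Gamma$ into the model of $G_0$ and identifies the terminal qudits with those of $e$. Doing this for each edge in turn gives a model of $G$ that meets all targets.

\emph{If the machine does not halt, then $\Delta(p)\ge\varepsilon_1$ for all $p\in\mathcal P$.} Otherwise some model has $\sum_i\bar w_i(r^*_i(p)-r_i)_+<\varepsilon_1$. By Markov's inequality, the $\nu$-probability that some vertex of $Z_{xy}$ misses its target by more than $\lambda^3$ is at most $N_0\varepsilon_1/\lambda^3=\varepsilon_0$. For every other question pair, Proposition~\ref{prop:gadget}(ii) puts all correlations on $C_{xy}$ within $\delta$ of $\alpha_e(p)$. By Proposition~\ref{prop:game}, the law of the decoded answers is then within $\varepsilon_0$ of $p(\cdot,\cdot|x,y)$.

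The decoding is a legitimate finite-dimensional strategy. The reference qudits commute with all other qudits of $G_0$, so they can be measured in advance and the records given to both players. Each player then measures only the qudits of the question received, and these commute with all qudits of the other player. This strategy wins with probability at least $1-2\varepsilon_0$, contrary to the Fact.

\emph{Deciding between the cases.} Put $\varepsilon_d=\varepsilon_1/5$, and represent $G$ as a disjointness graph. A rational $w$ with $0\le w\le\bar w$ has total weight at most one. By Proposition~\ref{prop:local} and rescaling, the oracle gives $\max_{r\in\cM(G)}w\cdot r$ to within $\varepsilon_d$. The function of $w$ maximized in \eqref{eq:deficit} is $1$-Lipschitz in the $\ell_1$ norm. A search over a finite grid therefore gives each $\Delta(p)$ to within $2\varepsilon_d<\varepsilon_1/2$, which decides whether the machine halts.\qed

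\subsection{Erasure codes and monogamy relations}

When the site dimensions are bounded, the optimization over states and recovery maps has a compact domain, and a finite search approximates its value to any accuracy. In particular, we can enumerate lower bounds converging to $\omega_d(w)$. This has three consequences.

\begin{cor}
Fix $d\ge2$, and let $w$ range over rational distributions on the coalitions of any number of sites.
\begin{enumerate}
\item[(a)] No computable function of $w$ bounds the site dimension needed to reach fidelity $\omega_d(w)-\varepsilon_d/2$.
\item[(b)] Suppose an algorithm, given $w$, lists rational upper bounds on $\omega_d(w)$. Then there is a $w$ for which every listed bound is at least $\omega_d(w)+\varepsilon_d$.
\item[(c)] Let $\omega_d^{\mathrm{co}}(w)$ be the supremum of $w\cdot r$ over models of the disjointness graph in which $\cH$ may be infinite dimensional. Then $\omega_d^{\mathrm{co}}(w)\ge\omega_d(w)+\varepsilon_d$ for some $w$.
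\end{enumerate}
\end{cor}

\begin{proof}
If (a) failed, a finite search would approximate $\omega_d(w)$ to within $\varepsilon_d$. If (b) failed, we could enumerate upper and lower bounds until two of them differed by less than $\varepsilon_d$. Either contradicts Theorem~\ref{thm:main}. For (c), $\omega_d^{\mathrm{co}}(w)$ is a polynomial optimization problem in bounded noncommuting variables, namely the matrix units of $A$ and of the qudits. The semidefinite hierarchy of~\cite{PNA} lists upper bounds converging to its value. These are also upper bounds on $\omega_d(w)$, so (b) applies.
\end{proof}

\section{Discussion and open problems}

Singlet monogamy has a closed form for separate parties, and perfect recovery by overlapping coalitions has a combinatorial criterion. We have shown that their common generalization, with shares of unrestricted dimension, cannot be computed even to a fixed accuracy. Semidefinite bounds can still be tight for particular families of coalitions, but no computable refinement of them is tight for all families.

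The constant $\varepsilon_d$ comes from compactness arguments, and we have not estimated it. It would be interesting to know the best accuracy an algorithm can achieve for a qubit. Our instances also use an unbounded number of sites and strongly correlated erasures. We do not know whether uncomputability persists for a fixed number of sites when the accuracy is part of the input, or for independent erasures.

Finally, the ellipse in~\cite{Renes} also governs the game of guessing two conjugate observables, and one can ask whether that game becomes uncomputable for overlapping coalitions. Our struts rely on the fact that two commuting qudits have correlation at most $1/(d+1)$. Two commuting guesses of the same observable can agree perfectly, so that problem would need a different construction.

\end{document}
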